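\documentclass[11pt,a4paper]{article}
\usepackage[T1]{fontenc}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[hidelinks]{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\bZ}{\mathbf{Z}}
\newcommand{\mc}{\mathcal}
\newcommand{\CM}{\mathrm{CM}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\nn}[1]{\vert\!\vert\!\vert #1\vert\!\vert\!\vert}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}
\numberwithin{equation}{section}

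\title{Optimal out-of-distribution guarantees for\\ signature kernel ridge regression}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The known rates for signature kernel ridge regression concern new paths with the same law as the training paths. On path space this is a serious restriction, because a change of volatility or of roughness makes two laws mutually singular. We show that the method nevertheless recovers a target in its reproducing kernel Hilbert space on all of rough path space, and we determine the minimax exponent. After training on $N$ paths of a $d$-dimensional fractional Brownian motion with Hurst index $H>1/3$, the squared error, uniformly over any ball of $\alpha$-H\"older rough paths with $\alpha>1/3$, is at most $N^{-\kappa+o(1)}$, where
\[
\kappa=\min\Big\{1,\ \frac{d\alpha}{(d-1)H+\min(H,\frac12)},\ \frac{1+d\alpha}{1+dH}\Big\}.
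\]
No estimator attains a larger exponent. The upper bound needs no moment assumption on the kernel and no knowledge of $H$ or $\alpha$, and it also covers training on stochastic volatility models. The main tool is a Remez inequality for signature polynomials whose constant is exponential in the degree.
\end{abstract}

\tableofcontents

\section{Introduction}

The signature of a path is the family of its iterated integrals. The inner product of two signatures defines the signature kernel \cite{KO19}, which can be evaluated by solving a partial differential equation \cite{SCF21}. Ridge regression with this kernel (SKRR) is therefore a natural way to estimate $f^*(\bx)=\E[Y\mid X=\bx]$ from $N$ independent copies of a path $X$ and a real response $Y$.

The statistical theory of such methods is recent. Fermanian \cite{Fer22} treats targets that are finite combinations of iterated integrals. Horvath et al.\ \cite{HSS26} combine approximation rates for diffusions with an analysis of least squares, LASSO and logistic regression. Our starting point is the work of Bayer and Kellermann \cite{BK26} on SKRR itself. If $f^*$ belongs to the reproducing kernel Hilbert space (RKHS) $\mc H$, and the kernel and the noise have three moments, they bound the excess risk by $O(N^{-1/2})$. They also show that the kernel is heavy tailed for Brownian data, and that its Mercer expansion holds at every path exactly when no nonzero element of $\mc H$ vanishes almost surely. For scalar fractional Brownian motion, Xodarev \cite{Xod26} reports the rate $N^{-1+o(1)}$ for ridge regression on signature features.

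These rates are averages over the training law. In practice, a functional is often fitted on paths from one model and then evaluated on paths from another, or on data. The two laws are then typically mutually singular. This is so for Brownian motions with different volatilities and for fractional Brownian motions with different Hurst indices. Even the piecewise linear paths form a null set for all these models. We therefore ask \emph{how much data is needed to identify $f^*$ as a function on path space}, rather than as an element of $L^2$.

The usual theory of covariate shift does not answer this question, since it rests on likelihood ratios \cite{MPW23} or on a comparison of the masses of small balls \cite{KM21}. Extrapolation beyond the training support has been studied for analytic functions of one variable \cite{DT19}, for polynomials on Euclidean space \cite{KZZ24}, and for holomorphic functions of countably many parameters \cite{ABW26}. For signatures, the pointwise result for least squares in \cite{HSS26} assumes a bound on the leverage of the test path, which is the quantity we have to estimate. Bourdon, Jourdain and Andr\`es \cite{BJA26} prove a qualitative statement at each fixed level: the signature coordinates of an elliptic diffusion satisfy no linear relations other than those forced by time augmentation. Rates require a quantitative version that is uniform in the level.

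\paragraph{Upper bound.}
Let the training paths be fractional Brownian motions in $\R^d$ with Hurst index $H\in(\frac13,1)$. For $\alpha\in(\frac13,1]$ put
\begin{equation}\label{eq:kappa}
\kappa(\alpha,H)\coloneqq\min\Big\{1,\ \frac{d\alpha}{(d-1)H+\min(H,\frac12)},\ \frac{1+d\alpha}{1+dH}\Big\}.
\end{equation}
Theorem~\ref{thm:upper} states that, for $f^*\in\mc H$, the SKRR estimator $f_N$ with regularization parameter $1/N$ satisfies
\[
\E\sup_{\nn{\bx}_\alpha\le R}|f_N(\bx)-f^*(\bx)|^2\le N^{-\kappa(\alpha,H)+o(1)}\qquad\text{for all $\alpha$ and $R$.}
\]
So the rate is almost parametric on all paths that are at least as regular as the training paths, and it remains polynomial on rougher paths. The result holds with $H=\frac12$ for stochastic volatility models, and the training law may be mixed with an arbitrary other law.

\paragraph{Lower bound.}
Theorem~\ref{thm:lower} shows that no estimator improves on $\kappa$. This remains true if the estimator is only tested on one independent fractional Brownian path of index $H'$, with $H'$ in place of $\alpha$. For $H\le\frac12$ the exponent is $\min(1,\alpha/H)$. For $H>\frac12$ and $\alpha<H$ it is strictly larger than $\alpha/H$ and in general depends on the dimension. The gain comes from rare large training paths, and removing them as outliers lowers the exponent (Remark~\ref{rem:tails}).

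\paragraph{Remez inequality.}
Theorem~\ref{thm:remez} bounds a signature polynomial of degree $n$ on the unit ball of $H$-H\"older rough paths by $C^n$ times its $L^2$ norm under the training law. The relevant degree is of order $\log N/\log\log N$. Hence a constant $C^n$ costs only $N^{o(1)}$, whereas a constant $n^{cn}$ would change the exponent.

\medskip
Section~\ref{sec:setting} fixes the setting and Section~\ref{sec:results} states the results. All proofs are in the appendix.

\section{Signatures and kernel regression}\label{sec:setting}

\subsection{Rough paths and signature polynomials}

We refer to \cite{FV10,FH20} for rough path theory. Paths are defined on $[0,1]$ and start at zero. For $\alpha\in(\frac13,1]$ and weakly geometric $\alpha$-H\"older rough paths $\bx=(x,\mathbb X)$ and $\bx'=(x',\mathbb X')$, we write
\[
\nn{\bx}_\alpha\coloneqq\max\big(\|x\|_\alpha,\|\mathbb X\|_{2\alpha}^{1/2}\big),\qquad
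\varrho_\alpha(\bx,\bx')\coloneqq\|x-x'\|_\alpha+\|\mathbb X-\mathbb X'\|_{2\alpha}.
\]
Let $\mc K_\alpha(R)$ be the set of such rough paths in $\R^d$ with $\nn{\bx}_\alpha\le R$, and let $\mc X$ be the union of these sets over $\alpha$ and $R$. A Lipschitz path is identified with its canonical lift, and $T_u\bx$ is the translation of $\bx$ by a Lipschitz path $u$.

The time augmentation $\hat\bx$ is the rough path over $(t,x_t)\in\R^{1+d}$. The basis of $\R^{1+d}$ is $e_0,\dots,e_d$, where $e_0$ is the time direction. For a path $\gamma$ in $\R^{1+d}$ and a word $w$ in the letters $0,\dots,d$, we denote the corresponding iterated integral by $S^w[\gamma]$, and we put $S^w(\bx)\coloneqq S^w[\hat\bx]$. A \emph{signature polynomial} of degree at most $n$ is an expression $p=\sum_{|w|\le n}\ell_wS^w$ with real coefficients. These form the space $\mc P_n$, and $p[\gamma]$ and $p(\bx)$ are defined by linearity.

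Lyons' extension theorem \cite[Theorem 2.2.1]{Lyo98} gives
\begin{equation}\label{eq:lyons}
\sum_{|w|=k}|S^w(\bx)|\le C^k(1+\nn{\bx}_\alpha)^k\,(k!)^{-1/3},
\end{equation}
and the same bound holds with the $1/\alpha$-variation norm in place of $\nn{\bx}_\alpha$. Moreover, on the unit ball of rough paths in $\R^{1+d}$, the signature is Lipschitz from $\varrho_\alpha$ to $\ell^1$ \cite[Theorem 2.2.2]{Lyo98}.

\subsection{Kernel ridge regression}

Fix $r\ge1$. We use the feature map $\Phi(\bx)\coloneqq(r^{|w|}S^w(\bx))_w\in\ell^2$ and the kernel $\langle\Phi(\bx),\Phi(\bx')\rangle$. The standard signature kernel is the case $r=1$. The RKHS $\mc H$ consists of the functions $f=\langle\vartheta,\Phi\rangle$ with $\vartheta\in\ell^2$, and $\|f\|_{\mc H}$ is the least norm of such a $\vartheta$. It contains all signature polynomials. It also contains the coordinates of the terminal value of every linear equation $\dd z=\sum_iA_iz\,\dd\hat\bx^i$ with $\sum_i\|A_i\|^2<r^2$.

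Given independent copies $(X_i,Y_i)_{i\le N}$ of a pair $(X,Y)\in\mc X\times\R$, we study
\begin{equation}\label{eq:skrr}
f_N\coloneqq\argmin_{f\in\mc H}\ \frac1N\sum_{i=1}^N(Y_i-f(X_i))^2+\lambda\|f\|_{\mc H}^2,\qquad\lambda=\frac1N .
\end{equation}

\section{Theoretical guarantees for the out-of-distribution error}\label{sec:results}

We only require the law $\nu$ of $X$ to be bounded from below in terms of a reference law.

\begin{assumption}\label{ass:design}
There are $c_0,a_0>0$ such that $\nu(A)\ge c_0\,\PP(\bZ\in A)^{a_0}$ for all measurable $A\subset\mc X$, where $\bZ$ is one of the following.
\begin{enumerate}
\item[(a)] The canonical lift of a $d$-dimensional fractional Brownian motion $B$ with index $H\in(\frac13,1)$.
\item[(b)] The Stratonovich lift of $Z=\int\mu\,\dd t+\int\varsigma\,\dd W+\int\sigma\,\dd B$. Here $W$ and $B$ are independent Brownian motions, $B$ has dimension $d$, the processes $\mu,\varsigma,\sigma$ are continuous and adapted to the filtration of $W$, and with positive probability $\sigma_t$ is invertible for all $t\in[0,1]$. In this case we set $H=\frac12$.
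\end{enumerate}
\end{assumption}

Case (b) contains the log-prices of the Heston and rough Bergomi models with positive initial variance and correlation in $(-1,1)$. By H\"older's inequality, the assumption holds whenever $\nu$ has a density with respect to the law of $\bZ$ that has some finite negative moment. An example is Brownian motion with a bounded path-dependent drift. The assumption is preserved when $\nu$ is mixed with an arbitrary law, so it does not imply that the kernel has any moment.

\subsection{Finite-sample analysis}

The following is our main result.

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass:design} hold. Suppose that $\E[Y\mid X]=f^*(X)$ with $f^*\in\mc H$ and that $\Var(Y\mid X)\le\Sigma^2$. For every $\alpha\in(\frac13,1]$ and $R>0$ there is a constant $C$, depending only on $\alpha,R,d,r$ and $\nu$, such that for all $N\ge3$
\[
\E\sup_{\bx\in\mc K_\alpha(R)}|f_N(\bx)-f^*(\bx)|^2\le\big(\Sigma^2+\|f^*\|_{\mc H}^2\big)\,N^{-\kappa(\alpha,H)}\exp\Big(\frac{C\log N}{\log\log N}\Big).
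\]
\end{theorem}

\begin{remark}\label{rem:random}
Let $X'$ be an independent test path that is almost surely an $\alpha$-H\"older rough path for every $\alpha\in(\frac13,H')$, where $H'\in(\frac13,1]$. Choose $\alpha$ close to $H'$ and $R$ large. Theorem~\ref{thm:upper} then gives, for every $\eta>0$ and uniformly over $\|f^*\|_{\mc H}\le1$,
\[
\PP\big(|f_N(X')-f^*(X')|^2\ge N^{-\kappa(H',H)+\eta}\big)\longrightarrow0 .
\]
For example, training on Brownian motion gives the rate $N^{-1+o(1)}$ on every It\^o process with bounded coefficients. It gives the rate $N^{-2H'+o(1)}$ on fractional Brownian motion with index $H'\in(\frac13,\frac12)$.
\end{remark}

\subsection{Minimax lower bound}

The exponent is optimal both in Theorem~\ref{thm:upper} and in Remark~\ref{rem:random}.

\begin{theorem}\label{thm:lower}
Let $X$ be a fractional Brownian rough path in $\R^d$ with index $H\in(\frac13,1)$. Under $\PP_f$, let $Y=f(X)+\xi$ with an independent standard normal $\xi$. For all $\alpha\in(\frac13,1]$ and $R,\eta>0$,
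\[
\liminf_{N\to\infty}\ \inf_{\hat f}\ \sup_{\|f\|_{\mc H}\le1}\PP_f\Big(\sup_{\mc K_\alpha(R)}|\hat f-f|^2\ge N^{-\kappa(\alpha,H)-\eta}\Big)\ge\frac12,
\]
where the infimum is over all estimators based on $N$ samples. If $X'$ is an independent fractional Brownian rough path with index $H'\in(\frac13,1)$, the same holds for the event $|\hat f(X')-f(X')|^2\ge N^{-\kappa(H',H)-\eta}$.
\end{theorem}

\begin{remark}\label{rem:tails}
If the training paths are bounded in $H_0$-H\"older norm, the same proof shows that the exponent is at most $\alpha/H_0$. Now let $H>\frac12$ and $\alpha<H$, so that $\kappa(\alpha,H)>\alpha/H$. Choose $H_0<H$ with $\alpha/H_0<\kappa(\alpha,H)$, and discard the training paths whose $H_0$-H\"older norm exceeds a fixed threshold. However few paths this removes, no estimator based on the remaining data attains the exponent that SKRR attains on the full sample. The large paths that make the kernel heavy tailed thus carry information needed for optimal extrapolation.
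\end{remark}

\subsection{A Remez inequality on path space}

The upper bound rests on the following inequality, in the slightly stronger form of Proposition~\ref{prop:smallball}.

\begin{theorem}\label{thm:remez}
Under Assumption~\ref{ass:design}, there is a constant $C$ such that for all $n\ge1$ and $p\in\mc P_n$
\[
\nu\Big(|p|\ge C^{-n}\sup_{\mc K_H(1)}|p|\Big)\ge C^{-n}.
\]
In particular, $\sup_{\mc K_H(1)}|p|\le C^{3n/2}\|p\|_{L^2(\nu)}$.
\end{theorem}

The Gaussian structure of $\bZ$ controls $p$ on smooth translates of a typical training path. The difficulty is to remove the rough part of that path. We first do this for a single bridge, obtaining a three-ball inequality with some small exponent. This inequality tensorizes over $n$ time blocks with a fixed exponent. Since $p$ has degree $n$, the large norm in the resulting inequality can be absorbed into its left-hand side. This last step follows the pattern by which spectral inequalities are derived from interpolation inequalities in control theory \cite{LR95}. The passage to the sample uses the small-ball method of \cite{KoM15}.

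\begin{remark}
We do not treat diffusions whose volatility depends on the observed path itself, unless they satisfy Assumption~\ref{ass:design}. We also do not determine the optimal subpolynomial factor in Theorem~\ref{thm:upper}.
\end{remark}

\appendix
\section{Appendix: Proofs}

Sections~\ref{sec:poly} to~\ref{sec:reference} prove Theorem~\ref{thm:remez}. Sections~\ref{sec:exponent} and~\ref{sec:stat} prove Theorem~\ref{thm:upper}, and Section~\ref{sec:lowerproof} proves Theorem~\ref{thm:lower}.

Throughout, we fix $\beta$ with $\frac13<\beta<\min(H,\frac12)$. Constants $c,C>0$ may change from line to line. They never depend on $N$, on the polynomial or on its degree. We write $x^{[m]}$ for the piecewise linear interpolation of $x$ at the points $i/m$.

\subsection{Polynomial inequalities}\label{sec:poly}

We use the following facts. The first two are the classical inequalities of Bernstein, Markov and Chebyshev, see \cite{BE95}.
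\begin{enumerate}
\item[(P1)] If $\deg P\le n$ and $|P|\le1$ on $[-1,1]$, then $|P(z)|\le(1+2|z|)^n$ for $z\in\mathbb C$.
\item[(P2)] If $\deg P\le n$ and $|P|\le1$ on $[0,1]$, then $|P'|\le2n^2$ on $[0,1]$ and $|P(1+n^{-2})|\le e^2$.
\item[(P3)] Let $P$ have degree at most $m$ and at most $m$ variables. If $|P|\le1$ on a product of nondegenerate intervals taken from a fixed finite list, then the absolute values of its coefficients sum to at most $C^m$.
\end{enumerate}
For (P3), expand $P$ in products of rescaled Chebyshev polynomials. There are at most $4^m$ products, each with a coefficient of size at most $2^m$, and the coefficients of each product have absolute sum at most $C^m$.

If $p\in\mc P_n$, then $p[\gamma_0+s\gamma_1]$ and $p(T_{su}\bx)$ are polynomials in $s$ of degree at most $n$. By Chen's identity and the shuffle identity, $\mc P_n$ is stable under three operations on the path: applying a linear map, concatenating with a fixed path, and appending a straight segment that depends affinely on the total increment. Finally, coefficients can be read off from lattice paths:
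\begin{enumerate}
\item[(P4)] If $\gamma$ consists of the steps $a_1e_{w_1},\dots,a_ke_{w_k}$, then the monomial $a_1\cdots a_k$ has coefficient one in $S^w[\gamma]$ and coefficient zero in every other coordinate.
\end{enumerate}

\subsection{A three-ball inequality for bridges}

A \emph{bridge} is a path or rough path in $\R^d$ that ends at zero. Let $\mc B$ be the set of Lipschitz bridges of length at most $2$. The first lemma says that a signature polynomial remains large in a polynomially small rough neighbourhood of a suitable near-maximizer.

\begin{lemma}\label{lem:markov}
Let $k\ge1$, $p\in\mc P_k$ and $V=\sup_{\mc B}|p|$. There is $h\in\mc B$ with $\|\dot h\|_\infty\le16k^2$ such that $|p(\bx)|\ge V/4$ for every bridge $\bx$ with $\varrho_\beta(\bx,h)\le ck^{-21}$.
\end{lemma}

\begin{proof}
Let $\mc B'$ be the convex set of Lipschitz paths $(\tau,g)$ from $0$ to $e_0$ such that $\tau$ is nondecreasing and $g$ has length at most $2$. For $0<s\le1$, the path $((1-s)\tau+st,g)$ is a reparametrization of the time augmentation of an element of $\mc B$. Letting $s\to0$ gives $|p[\gamma]|\le V$ on $\mc B'$.

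\textbf{Step 1: choice of $h$.} Take $h_0\in\mc B$ with $|p(h_0)|\ge3V/4$, and a Lipschitz function $\tau$ from $0$ to $1$ with $\dot\tau\ge|\dot h_0|/2$. The polynomial $s\mapsto p[((1-s)t+s\tau,h_0)]$ is bounded by $V$ on $[0,1]$. By (P2), its modulus at $s=1/(8k^2)$ is at least $V/2$. Reparametrizing, we obtain $h\in\mc B$ with $|p(h)|\ge V/2$ and $\|\dot h\|_\infty\le16k^2$.

\textbf{Step 2: insertions.} Replace $p$ by the element of $\mc P_k$ that first appends the straight segment to the endpoint $e_0$ and then evaluates $p$. This does not change the values on time-augmented bridges or on $\mc B'$. Let $\ell$ be the new coefficient tensor and put $\eta=k^{-2}$.

Insert into $\hat h$ pieces of total length at most $\eta/2$, and append the segment to $e_0$. In the resulting path $\gamma=(\tau,g)$, the length of $g$ is at most $2+\eta$. Also $\tau=\tau_+-\tau_-$ with nondecreasing $\tau_\pm$ that start at zero and satisfy $\tau_-(1)=\eta$. Hence
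\[
\gamma=(1+\eta)\gamma_1-\eta\gamma_0,\qquad\gamma_1=\frac{(\tau_+,g)}{1+\eta}\in\mc B',\quad\gamma_0=(\tau_-/\eta,0)\in\mc B'.
\]
Applying (P2) on the segment from $\gamma_0$ to $\gamma_1$ gives $|p[\gamma]|\le e^2V$.

Now take as pieces $m\le k$ steps $a_ie_{w_i}$ with $0\le a_i\le k^{-3}/2$, and differentiate once in each $a_i$ at zero. By (P2), the derivative has modulus at most $e^2V\Lambda^m$, where $\Lambda=4k^5$. For $m>k$ it vanishes. Put $\|\rho\|_\Lambda=\sum_w\Lambda^{|w|}|\rho^w|$, which is a submultiplicative norm. If $G_1,\dots,G_J$ are the signatures of consecutive pieces that make up $\hat h$, multilinearity gives, for all tensors $\rho_j$,
\begin{equation}\label{eq:insert}
|\langle\ell,G_1\rho_1G_2\rho_2\cdots G_J\rho_J\rangle|\le e^2V\prod_j\|\rho_j\|_\Lambda .
\end{equation}

\textbf{Step 3: perturbation.} Let $\delta=\varrho_\beta(\bx,h)\le1$ and cut $[0,1]$ into $J$ equal intervals. Dilate the pieces of $\hat h$ and $\hat\bx$ by $\Lambda$ and reparametrize them over $[0,1]$. Their $\beta$-norms are then at most $Ck^2\Lambda J^{-1/3}$. We choose $J\le Ck^{21}$ so that this is at most one. Corresponding pieces then have distance at most $C\delta$.

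By the Lipschitz property of the signature, the signatures $G_j'$ of the pieces of $\hat\bx$ satisfy $\|G_j'-G_j\|_\Lambda\le C\delta$. Since $\|G_j^{-1}\|_\Lambda\le C$, we have $G_j'=G_j(1+\rho_j)$ with $\|\rho_j\|_\Lambda\le C\delta$. Expanding the product and using \eqref{eq:insert},
\[
|p(\bx)-p(h)|\le e^2V\big((1+C\delta)^J-1\big).
\]
This is at most $V/4$ if $\delta\le ck^{-21}$.
\end{proof}

Fix $\chi\in(0,\frac12]$; its value is chosen in Lemma~\ref{lem:reference}. For a bridge $\by$ put $\by_D\coloneqq T_{-y^{[D]}}\by$ and
\[
\zeta(\by)\coloneqq1+\sup_{D\in\{1,2,4,\dots\}}\big(\nn{y^{[D]}}_\beta+D^\chi\nn{\by_D}_\beta\big).
\]
Taking $D=1$ shows that $\nn{\by}_\beta\le\zeta(\by)$. Finiteness of $\zeta$ is a quantitative relative of the notion of a good rough path sequence \cite{CFV07}.

Let $\mc U$ be the set of piecewise linear bridges $u$ with dyadic nodes such that $\dot u$, extended by zero to $\R$, has total variation at most one. For a signature polynomial $q=\sum_w\ell_wS^w$ of any degree, define
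\[
\|q\|_{\mc A}\coloneqq\max_w\frac{|\ell_w|}{(|w|!)^{1/6}},\qquad\|q\|_{\by}\coloneqq\sup_{u\in\mc U}|q(T_u\by)| .
\]

\begin{lemma}\label{lem:threeball}
There are $\theta\in(0,1)$ and $C$ such that, for all $q$ and all bridges $\by$ with $\zeta=\zeta(\by)<\infty$,
\[
\sup_{\mc B}|q|\le C\exp(\zeta^{24})\,\|q\|_{\mc A}^{1-\theta}\|q\|_{\by}^\theta .
\]
\end{lemma}

\begin{proof}
Let $\|q\|_{\mc A}=1$. By \eqref{eq:lyons}, $\sup_{\mc B}|q|\le C$. It therefore suffices to show the following for all integers $k\ge\zeta^{24}$ that exceed a fixed constant: if $\|q\|_{\by}\le e^{-k}$, then $\sup_{\mc B}|q|\le Ce^{-\theta k}$.

Let $p$ be the truncation of $q$ at level $k$, and let $h$ be given by Lemma~\ref{lem:markov}. For a power of two $D$, put $u=h^{[D]}-y^{[D]}$ and $\bx=T_u\by=T_{h^{[D]}}\by_D$. Both $h$ and $h^{[D]}$ are $16k^2$-Lipschitz, and $\|h-h^{[D]}\|_\infty\le Ck^2/D$. Integration by parts gives $\varrho_\beta(h^{[D]},h)\le Ck^4D^{-1/2}$. Also $\varrho_\beta(\bx,h^{[D]})\le C(k^2+\zeta)\zeta D^{-\chi}$. So we can choose $D\le Ck^{25/\chi}$ such that Lemma~\ref{lem:markov} applies, and then
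\begin{equation}\label{eq:reduce}
\sup_{\mc B}|p|\le4|p(\bx)| .
\end{equation}

Consider $F(s)=q(T_{su}\by)$. The second level of $T_{-sy^{[D]}}\by$ is a quadratic polynomial in $s$. Its values at $0$ and $1$ and its leading coefficient are the second levels of $\by$, $\by_D$ and $y^{[D]}$. Hence $\nn{T_{-sy^{[D]}}\by}_\beta\le C\zeta$ for $s\in[-1,1]$. As $h^{[D]}$ has length at most $2$, the $1/\beta$-variation norm of $T_{su}\by$ is at most $C\zeta$ for these $s$. Applying \eqref{eq:lyons} and (P1) to each level, we get
\[
|F(s)|\le\sum_{j\ge0}\big(C\zeta(1+|s|)\big)^j(j!)^{-1/6}\le e^{C\sqrt k}\qquad\text{for complex }|s|\le k^{1/24}.
\]
By Cauchy's estimates, the Taylor polynomial $F_m$ of degree $m$ satisfies
\[
|F(s)-F_m(s)|\le2e^{C\sqrt k}\big(|s|k^{-1/24}\big)^m\qquad\text{for }|s|\le1 .
\]

The total variation of $\dot u$ is at most $C\zeta D^2\le k^A$ for a constant $A\ge1$. Hence $|F|\le e^{-k}$ on $[-k^{-A},k^{-A}]$. Applying (P1) to $F_m$ on this interval gives
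\[
|q(\bx)|=|F(1)|\le(3k^A)^me^{-k}+4\cdot3^me^{C\sqrt k}k^{-m/24}.
\]
With $m=\lfloor k/(3A\log k)\rfloor$ this is at most $Ce^{-\theta k}$, where $\theta=1/(100A)$. Finally, on $\mc B$ and at $\bx$ we have $|q-p|\le\sum_{j>k}(C\zeta)^j(j!)^{-1/6}\le e^{-k}$. The claim follows from \eqref{eq:reduce}.
\end{proof}

\subsection{From bridges to the whole path}

Fix $n\ge1$. Given a piecewise linear path $y=y^{[n]}$ and bridges $\bx_1,\dots,\bx_n$, define the linear maps
\[
A_j(t,z)\coloneqq\big(t/n,\ t(y_{j/n}-y_{(j-1)/n})+n^{-H}z\big).
\]
Let $\Gamma(y;\bx_1,\dots,\bx_n)$ be the rough path whose time augmentation is the concatenation of $A_1\hat\bx_1,\dots,A_n\hat\bx_n$. Every rough path $\bx$ has exactly one such representation. In it $y=x^{[n]}$, and we call the $\bx_j$ the \emph{block bridges} of $\bx$.

We need two norms. For a Lipschitz path $h$, let $\omega_h(\delta)$ be the supremum of $\sum_i|h_{t_i}-h_{s_i}|^2$ over all families of non-overlapping intervals $[s_i,t_i]\subset[0,1]$ of length at most $\delta$. Put $Q(h)^2\coloneqq\sum_{m\ge0}2^{2Hm}\omega_h(2^{-m})$ if $H<\frac12$, and $Q(h)\coloneqq0$ otherwise. Define
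\[
|h|_n\coloneqq n^{H-1}\|\dot h\|_\infty+n^{-1/2}Q(h),\qquad\|p\|_*\coloneqq\sup_{|h|_n\le1}|p(h)|\quad(p\in\mc P_n).
\]
For a piecewise linear path $u$, extended to $\R$ by constants, let $\Delta_\delta^2u(t)=u_{t+\delta}-2u_t+u_{t-\delta}$ and
\[
\|u\|_{\CM}^2\coloneqq\int_0^\infty\|\Delta_\delta^2u\|_{L^2(\R)}^2\,\frac{\dd\delta}{\delta^{2+2H}}=c_H\int_\R|\xi|^{2H-1}|\mc F\dot u(\xi)|^2\,\dd\xi .
\]
Here $\mc F$ is the Fourier transform, and the equality is Plancherel's theorem.

\begin{lemma}\label{lem:norms}
\begin{enumerate}
\item[(i)] If $|g_t-g_s|\le\min(|t-s|^H,n^{1-H}|t-s|)$ for all $s,t$, then $|g|_n\le C$. In particular, $|h^{[n]}|_n\le C|h|_n$.
\item[(ii)] If $\varphi$ maps $[0,1]$ onto itself and is nondecreasing and $3$-Lipschitz, then $|h\circ\varphi|_n\le3|h|_n$.
\item[(iii)] If $y=y^{[n]}$ and $u_1,\dots,u_n\in\mc U$, then $\|\Gamma(y;u_1,\dots,u_n)\|_{\CM}\le C(1+|y|_n)\sqrt n$.
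\end{enumerate}
\end{lemma}

\begin{proof}
(i) For $H<\frac12$ and $|t-s|\le\delta$ we have $|g_t-g_s|^2\le|t-s|\,n^{1-2H}\min(1,n\delta)$. So $\omega_g(\delta)\le n^{1-2H}\min(1,n\delta)$ and $Q(g)^2\le Cn$. For the second claim, apply this to a multiple of $h-h^{[n]}$.

(ii) We have $\omega_{h\circ\varphi}(\delta)\le\omega_h(3\delta)\le3\omega_h(\delta)$.

(iii) The path is $y+u$ with $u=\Gamma(0;u_1,\dots,u_n)$. By homogeneity we may assume $|y|_n\le1$. The derivatives of $y$ and $u$ are bounded by $n^{1-H}$ and have total variation at most $Cn^{2-H}$. For both paths,
\[
\|\Delta_\delta^2\,\cdot\,\|_{L^2}^2\le\|\Delta_\delta^2\,\cdot\,\|_{L^\infty}\|\Delta_\delta^2\,\cdot\,\|_{L^1}\le C\delta^3n^{3-2H},
\]
so the range $\delta\le1/n$ contributes at most $Cn$. The range $\delta\ge1/n$ also contributes at most $Cn$. For $u$, use $\|\Delta_\delta^2u\|_{L^2}^2\le Cn^{-2H}$. For $y$, use $\|\Delta_\delta^2y\|_{L^2}^2\le4\delta^2n^{2-2H}$ if $H>\frac12$, and $\|\Delta_\delta^2y\|_{L^2}^2\le4\delta\,\omega_y(\delta)$ if $H<\frac12$. If $H=\frac12$, then $\|y\|_{\CM}$ is a multiple of $\|\dot y\|_{L^2}\le\sqrt n$.
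\end{proof}

The next lemma bounds the large norm of Lemma~\ref{lem:threeball}, in all blocks at once, by $C^n\|p\|_*$.

\begin{lemma}\label{lem:coeff}
Let $p\in\mc P_n$ and $y=y^{[n]}$ with $|y|_n\le L$. There are numbers $c_{w_1,\dots,w_n}$, indexed by $n$-tuples of words of total length at most $n$, such that for all bridges $\bx_1,\dots,\bx_n$
\[
p(\Gamma(y;\bx_1,\dots,\bx_n))=\sum c_{w_1,\dots,w_n}\prod_jS^{w_j}(\bx_j),\qquad|c_{w_1,\dots,w_n}|\le C_L^n\|p\|_*\prod_j(|w_j|!)^{1/6}.
\]
Moreover, for $\alpha\in(\frac13,1]$,
\begin{equation}\label{eq:ball}
|p(\bx)|\le C^n\|p\|_*\qquad\text{whenever }\nn{\bx}_\alpha\le n^{-(H-\alpha)_+}.
\end{equation}
\end{lemma}

\begin{proof}
For a path $\gamma$ in $\R^{1+d}$, let $\bar\gamma$ be $\gamma$ followed by the straight segment back to the origin and then by the step $e_0$. If $\gamma$ is a time-augmented bridge, then $\bar\gamma$ and $\gamma$ have the same signature. By Chen's identity and the shuffle identity, the value of $p$ on the concatenation of $A_1\bar\gamma_1,\dots,A_n\bar\gamma_n$ has the form $\sum c_{w_1,\dots,w_n}\prod_jS^{w_j}[\gamma_j]$ with $\sum_j|w_j|\le n$. This proves the expansion.

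Fix words $w_j$ of lengths $k_j$. Let $\gamma_j$ be the lattice path that follows the letters of $w_j$ with steps of signed length $a_{j,i}k_j^{-1/6}$, where $a_{j,i}\in[-1,1]$. Divide the return segment of $\bar\gamma_j$ into $k_j$ equal steps. The concatenation $(\tau,g)$ of the paths $A_j\bar\gamma_j$ then has between $n$ and $3n$ steps. Parametrize it over $[0,1]$ with equal time for each step. Then $\tau(1)=1$, $|\dot\tau|\le3$, and
\[
g=y\circ\varphi+\sum_jg_j .
\]
Here $\varphi$ is as in Lemma~\ref{lem:norms}(ii). The $g_j$ are loops supported on non-overlapping intervals of length at most $2k_j/n$, and $|\dot g_j|\le C_Ln^{1-H}k_j^{-1/6}$. Therefore
\[
\omega_{g_j}(\delta)\le C_Ln^{2-2H}k_j^{-1/3}\,\frac{k_j}n\min\Big(\delta,\frac{k_j}n\Big),\qquad Q(g_j)^2\le C_Lk_j^{5/3-2H}\le C_Lk_j,
\]
where the last step uses $H>\frac13$. Over any interval at most two of the $g_j$ have a nonzero increment, so $Q(\sum_jg_j)^2\le2\sum_jQ(g_j)^2\le C_Ln$. Thus $|g|_n\le C_L$.

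The function $\tau$ need not be monotone, so we extrapolate. Put $\tau_s=t+s(\tau-t)$. For $|s|\le\frac18$ we have $\dot\tau_s\ge\frac12$, and hence $p[(\tau_s,sg)]=p(sg\circ\tau_s^{-1})$. By Lemma~\ref{lem:norms}(ii), this is bounded by $\|p\|_*$ for $|s|\le c_L$. So (P1) gives $|p[(\tau,g)]|\le C_L^n\|p\|_*$. As a function of $(a_{j,i})$, the value $p[(\tau,g)]$ is a polynomial of degree at most $n$ in at most $n$ variables. By (P4), the coefficient of $\prod a_{j,i}$ is $c_{w_1,\dots,w_n}\prod_jk_j^{-k_j/6}$. The bound on the coefficients follows from (P3) and $k^k\le e^kk!$.

For $\bx$ as in \eqref{eq:ball}, Lemma~\ref{lem:norms}(i) gives $|x^{[n]}|_n\le C$, and the block bridges satisfy $\nn{\bx_j}_\alpha\le Cn^{H-\alpha}\nn{\bx}_\alpha\le C$. By \eqref{eq:lyons}, $\sum_w(|w|!)^{1/6}|S^w(\bx_j)|\le C$ for each $j$. This proves \eqref{eq:ball}.
\end{proof}

Call a rough path $\bb$ \emph{$(n,L)$-regular} if $\|b^{[n]}\|_{\CM}^2+\sum_j\zeta(\bb_j)^{24}\le Ln$, where the $\bb_j$ are its block bridges. Let $E$ be the space of piecewise linear paths with rational nodes.

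\begin{proposition}\label{prop:det}
If $\bb$ is $(n,L)$-regular, then for all $p\in\mc P_n$
\[
\|p\|_*\le C_L^n\,M,\qquad M\coloneqq\sup\big\{|p(T_u\bb)|:\ u\in E,\ \|u\|_{\CM}\le C_L\sqrt n\big\}.
\]
\end{proposition}

\begin{proof}
Let $|h|_n\le1$ and $y=h^{[n]}$. Then $|y|_n\le C$, and the block bridges $h_j$ belong to $\mc B$. Let $\mathbf c$ be the array of coefficients from Lemma~\ref{lem:coeff}. For $u_1,\dots,u_n\in\mc U$ we have
\[
\Gamma(y;T_{u_1}\bb_1,\dots,T_{u_n}\bb_n)=T_u\bb,\qquad u=\Gamma(y;u_1,\dots,u_n)-b^{[n]}.
\]
By Lemma~\ref{lem:norms}(iii), $|p|\le M$ on all these paths.

Put $L_j=C\exp(\zeta(\bb_j)^{24})$, so that $\prod_jL_j\le C_L^n$. By Lemma~\ref{lem:threeball}, for all integers $m\ge0$ and all $q\in\mc P_n$,
\[
|q(h_j)|\le L_je^{-\theta m}\|q\|_{\mc A}+L_je^{(1-\theta)m}\|q\|_{\bb_j}.
\]
By the Hahn--Banach theorem, evaluation at $h_j$ is a sum $\psi_{j,m}+\phi_{j,m}$ of two linear functionals, bounded by the first and by the second term respectively. Define $\pi_{j,0}=\phi_{j,0}$ and
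\[
\pi_{j,m}=\phi_{j,m}-\phi_{j,m-1}=\psi_{j,m-1}-\psi_{j,m}\qquad(m\ge1).
\]
Then $q(h_j)=\sum_m\pi_{j,m}(q)$ and
\[
|\pi_{j,m}(q)|\le CL_j\min\big(e^{-\theta m}\|q\|_{\mc A},\ e^{(1-\theta)m}\|q\|_{\bb_j}\big).
\]
For $m=0$ we have used $|q(h_j)|\le C\|q\|_{\mc A}$.

Both seminorms are suprema of linear functionals. So we may apply $\pi_{1,m_1},\dots,\pi_{n,m_n}$ to $\mathbf c$ one after the other, using the first bound throughout or the second bound throughout. With $|m|=\sum_jm_j$, this gives
\begin{align*}
|(\pi_{1,m_1}\otimes\dots\otimes\pi_{n,m_n})(\mathbf c)|&\le C_L^n\min\big(e^{-\theta|m|}\|p\|_*,\ e^{(1-\theta)|m|}M\big)\\
&\le C_L^n\,e^{-\theta|m|/2}\,\|p\|_*^{1-\theta/2}M^{\theta/2}.
\end{align*}
Summing over $m_1,\dots,m_n$ yields $|p(h)|\le C_L^n\|p\|_*^{1-\theta/2}M^{\theta/2}$. Take the supremum over $h$ and solve for $\|p\|_*$, which is finite.
\end{proof}

\subsection{The reference process and the Remez inequality}\label{sec:reference}

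In case (a) of Assumption~\ref{ass:design}, let $\mc G$ be the trivial $\sigma$-algebra and let $\Omega_0$ be the whole probability space. In case (b), let $\mc G$ be generated by $W$. Choose a level such that the event $\Omega_0\in\mc G$ on which $\mu,\varsigma,\sigma,\sigma^{-1}$ stay strictly below it in norm has positive probability. Stop the coefficients when this level is reached, and denote the resulting process again by $\bZ$. It agrees with the original one on $\Omega_0$. In both cases,
\begin{equation}\label{eq:dom}
\nu(A)\ge c_0\,\PP(\Omega_0\cap\{\bZ\in A\})^{a_0}.
\end{equation}
The \emph{rescaled piece} of a path $x$ on $[s,s+l]$ is $t\mapsto l^{-H}(x_{s+lt}-x_s)$, and likewise for rough paths. This rescaling preserves $\|\cdot\|_{\CM}$ for paths that are constant on each side of the interval.

\begin{lemma}\label{lem:reference}
For a suitable $\chi>0$ the following hold.
\begin{enumerate}
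\item[(i)] Every rescaled piece of $\bZ$ is $(n,L)$-regular with probability at least $1-C/L$.
\item[(ii)] $\E\sum_{|w|=k}S^w(\bZ)^2\le C^k(k!)^{-c}$ for all $k$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) A rescaled piece is again a fractional Brownian motion, or an It\^o process with the same bound on its coefficients. The estimates below use nothing else. By Markov's inequality, it is therefore enough to bound $\E\|Z^{[n]}\|_{\CM}^2/n$ and $\E\,\zeta(\by)^{24}$ for the bridge $\by=T_{-Z^{[1]}}\bZ$.

Since $\E|Z_t-Z_s|^2\le C|t-s|^{2H}$, the quantity $\E\|\Delta_\delta^2Z^{[n]}\|_{L^2}^2$ is at most $C\delta^3n^{3-2H}$ for $\delta\le1/n$, at most $C\delta^{2H}$ for $1/n\le\delta\le1$, and at most $C\delta$ for $\delta\ge1$. Hence $\E\|Z^{[n]}\|_{\CM}^2\le Cn$.

Next, $\by_D=T_{-Z^{[D]}}\bZ$. Let $I_i$ and $I_i'$ be the L\'evy areas of $\bZ$ and of $\by_D$ over the $i$-th cell of length $1/D$. Between grid points, the second level of $\by_D$ is the sum of the $I_i'$, and the second levels of $\bZ$ and $Z^{[D]}$ differ by the sum of the $I_i$. Both areas have the form $\iint_{s<t}K(s,t)\,\dd Z_s\wedge\dd Z_t$ over the cell, with $K=\frac12$ and $K=\frac12-D(t-s)$ respectively. We bound their sums over $m$ consecutive cells in $L^q$, for any fixed $q<\infty$.
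\begin{itemize}
\item For $H>\frac12$, the triangle inequality gives $CmD^{-2H}$.
\item For $H=\frac12$, the It\^o corrections cancel by antisymmetry. The Burkholder--Davis--Gundy inequality gives $C\sqrt m\,D^{-2H}$.
\item For $H<\frac12$, the covariance density of $\dd Z$ off the diagonal is a multiple of $|t-s|^{2H-2}$. So the areas of cells $i,i'$ with $|i-i'|\ge2$ have covariance at most $CD^{-4H}|i-i'|^{4H-4}$ in modulus. Hypercontractivity gives $C\sqrt m\,D^{-2H}$.
\end{itemize}
Choose $\beta'$ with $\beta<\beta'<\min(H,\frac12)$. If $\chi$ is small, each of these bounds is at most $C(m/D)^{2\beta'}D^{-4\chi}$. Within one cell, level $j\in\{1,2\}$ of $\by_D$ has $L^q$ norm at most $C|t-s|^{jH}\le C(D^{-2\chi}|t-s|^{\beta'})^j$. Chen's identity and Kolmogorov's criterion \cite[Theorem 3.1]{FH20} now give
\[
\big\|\nn{\by_D}_\beta\big\|_{L^q}\le CD^{-2\chi},\qquad\nn{y^{[D]}}_\beta^2\le C\big(\nn{\bZ}_\beta^2+\Xi_D\big),\qquad\|\Xi_D\|_{L^q}\le CD^{-4\chi},
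\]
where $\Xi_D$ is the $2\beta$-H\"older constant on the grid of the partial sums of the $I_i$. Summing over the powers of two $D$ shows that $\zeta(\by)$ has all moments.

(ii) In case (b), let $m_k(t)$ be the largest second moment of a level-$k$ coordinate over $[0,t]$, with $m_{-1}=0$. Passing to It\^o integrals gives $m_k(t)\le C\int_0^t(m_{k-1}+m_{k-2})$. By induction, $m_k(t)\le C^kt^{\lceil k/2\rceil}/\lceil k/2\rceil!$.

In case (a) we use the theorem of Cass, Litterer and Lyons \cite{CLL13}. It states that $[0,1]$ can be divided into $J$ intervals on each of which $\bZ$ has $1/\beta$-variation at most one, where $\PP(J>m)\le C\exp(-cm^{1+c})$. Chen's identity and \eqref{eq:lyons} give $s^k\sum_{|w|=k}|S^w(\bZ)|\le\exp(Cs^3J)$ for $s\ge1$. The second moment of the right-hand side is at most $\exp(Cs^A)$ for a constant $A$. Take $s=k^{1/A}$.
\end{proof}

For $H\le\frac12$ let $\mc C_n=\{h:|h|_n\le1\}$. For $H>\frac12$ we add to this set the paths
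\begin{equation}\label{eq:kink}
t\mapsto\sqrt n\,v\,(t\wedge t_0)+g_{t\wedge t_0},\qquad v\in\R^d,\quad|v|\le1,\quad t_0\in[\tfrac14,\tfrac12],\quad\|\dot g\|_\infty\le n^{1-H}.
\end{equation}
They represent the rare large paths of Remark~\ref{rem:tails}. We write $\|p\|_{\mc C_n}=\sup_{\mc C_n}|p|$.

\begin{proposition}\label{prop:smallball}
For all $n\ge1$ and $p\in\mc P_n$, we have $\PP\big(\Omega_0\cap\{|p(\bZ)|\ge C^{-n}\|p\|_{\mc C_n}\}\big)\ge C^{-n}$.
\end{proposition}

\begin{proof}
Choose $h\in\mc C_n$ with $|p(h)|\ge\|p\|_{\mc C_n}/2$. We first find an event $\Omega_1$ with $\PP(\Omega_1^c)\le\PP(\Omega_0)/4$ on which
\begin{equation}\label{eq:shift}
|p(h)|\le C^nM,\qquad M\coloneqq\sup_{\|u\|_{\CM}\le C\sqrt n}|p(T_u\bZ)| .
\end{equation}
Here $u$ ranges over piecewise linear paths with nodes in a fixed countable set.

If $|h|_n\le1$, this follows from Proposition~\ref{prop:det} and Lemma~\ref{lem:reference}(i). If $h$ has the form \eqref{eq:kink}, let $\Omega_1$ be the event that the rescaled pieces of $\bZ$ on $[0,t_0]$ and $[t_0,1]$ are both $(n,L)$-regular, with $L$ large. When one piece is fixed, $p$ is an element of $\mc P_n$ as a function of the other. The first rescaled piece of $h$ is $\sqrt n\,v't+g'$ with $|v'|\le1$ and $|g'|_n\le1$, and the second is zero. Adding $\sqrt n\,v't$ is a linear map of the time-augmented path, so it preserves $\mc P_n$, and $\|\sqrt n\,v't\|_{\CM}\le C\sqrt n$. Applying Proposition~\ref{prop:det} to the first piece and then to the second proves \eqref{eq:shift}.

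Conditionally on $\mc G$, the variable $F=p(\bZ)$ lies in the Wiener chaoses of $B$ of order at most $n$, as an $L^2$ limit of polynomials of degree at most $n$ in the increments of $Z$. The same approximation shows that $p(T_u\bZ)$ is the shift of $F$ in a Cameron--Martin direction $\tilde u$, and $\|\tilde u\|\le C\|u\|_{\CM}$. In case (b) the direction is $\int\sigma^{-1}\dot u\,\dd t$. In case (a) it is $u$, and the norm bound follows from the Cauchy--Schwarz inequality and
\begin{equation}\label{eq:var}
\Var\int\phi\,\dd B^1=c_H'\int_\R|\xi|^{1-2H}|\mc F\phi(\xi)|^2\,\dd\xi .
\end{equation}
Thus $p(T_u\bZ)=\sum_m\langle\nabla^mF,\tilde u^{\otimes m}\rangle/m!$, where $\nabla$ is the Malliavin derivative. This holds almost surely for a countable dense set of $u$, and by continuity in the nodal values for all $u$ in \eqref{eq:shift}. The chaos decomposition gives $\E[\|\nabla^mF\|^2\mid\mc G]\le n^m\E[F^2\mid\mc G]$, see \cite[Section 1.2]{Nua06}. Hence
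\[
\E[M^2\mid\mc G]^{1/2}\le\sum_m\frac{(Cn)^m}{m!}\,\E[F^2\mid\mc G]^{1/2}=e^{Cn}\,\E[F^2\mid\mc G]^{1/2}.
\]

The event $\Omega_0\cap\{\PP(\Omega_1\mid\mc G)\ge\frac12\}$ belongs to $\mc G$ and has probability at least $\PP(\Omega_0)/2$. On it, $p(h)^2\le C^n\E[F^2\mid\mc G]$. Hypercontractivity gives $\E[F^4\mid\mc G]\le9^n\E[F^2\mid\mc G]^2$. By the Paley--Zygmund inequality, $F^2\ge\frac12\E[F^2\mid\mc G]$ with conditional probability at least $9^{-n}/4$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:remez}]
Combine Proposition~\ref{prop:smallball}, \eqref{eq:dom}, and \eqref{eq:ball} with $\alpha=H$.
\end{proof}

\subsection{Computing the exponent}\label{sec:exponent}

We now pass from $\mc C_n$ to the test paths. Write $\kappa=\kappa(\alpha,H)$.

\begin{proposition}\label{prop:interp}
Let $p=\sum_{|w|\le n}\ell_wS^w$ with $|\ell_w|\le1$ and $\|p\|_{\mc C_n}\le\varepsilon$. Then $\sup_{\mc K_\alpha(R)}|p|\le C^n\varepsilon^\kappa$.
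\end{proposition}

\begin{proof}
Let $\bx\in\mc K_\alpha(R)$, and let $|w|_0$ and $|w|_1$ be the numbers of time letters and of space letters in $w$. The path $(nt,n^\alpha x_t)$ is a concatenation of $n$ time-augmented elements of $\mc K_\alpha(R)$. Chen's identity and \eqref{eq:lyons} therefore give
\begin{equation}\label{eq:aniso}
\sum_wn^{|w|_0+\alpha|w|_1}|S^w(\bx)|\le C^n .
\end{equation}

Suppose first that $H\le\frac12$, so that $\kappa=\min(1,\alpha/H)$. The value of $p$ on the dilation of $\bx$ by a factor $s$ is a polynomial $\sum_{k\le n}F_ks^k$. By \eqref{eq:aniso}, $|F_k|\le C^nn^{-\alpha k}$. By \eqref{eq:ball} and (P3), $|F_k|\le C^n\varepsilon\,n^{(H-\alpha)_+k}$. The geometric mean with weights $1-\kappa$ and $\kappa$ gives $|F_k|\le C^n\varepsilon^\kappa$, which proves the claim. From now on let $H>\frac12$.

\textbf{Step 1: reduction to polynomials on matrices.} Let $\tilde p\in\mc P_n$ first append a segment in direction $e_0$ that brings the time increment to one, and then evaluate $p$. Let $\tilde\ell$ be its coefficient tensor, and note that $\tilde p(\bx)=p(\bx)$. For a word $w$ of length $k\le n$ and a complex $(1+d)\times(1+d)$ matrix $A$, put
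\[
P_w(A)\coloneqq\langle\tilde\ell,Ae_{w_1}\otimes\dots\otimes Ae_{w_k}\rangle,
\]
with the bilinear pairing. With $A_v(t,z)\coloneqq(t/n,\ n^{-1/2}tv+n^{-H}z)$, define
\[
K_0=\{U:\|U\|\le1\},\qquad K_1=\bigcup_{v\in\mathbb C^d,\,|v|\le1}A_vK_0,\qquad K_2=\diag(n^{-1},n^{-\alpha}I_d)K_0 .
\]
We write $\|\cdot\|_{K_i}$ for the supremum norms on these sets.

Let $\gamma$ be piecewise linear with $n$ steps, each in $[\frac14,\frac12]\times[-c,c]^d$, and let $v\in[-c,c]^d$, where $c=1/(4\sqrt d)$. Then $|\tilde p[\gamma]|\le C^n$, because the completed path has length at most $Cn$. Also $|\tilde p[A_v\gamma]|\le\varepsilon$, because the completion of $A_v\gamma$ is the time augmentation of a path \eqref{eq:kink}. Both expressions are polynomials of degree at most $2n$ in $v$ and the steps. By (P3) and (P4), $|P_w(I)|\le C^n$ and $|P_w(A_v)|\le C^n\varepsilon$ for all $w$ and all complex $|v|\le1$. Expanding the vectors $Ue_{w_i}$ in the basis, we get
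\[
\|P_w\|_{K_0}\le C^n,\qquad\|P_w\|_{K_1}\le C^n\varepsilon .
\]
Steps 2 and 3 show that every polynomial $P$ of degree at most $n$ in the matrix entries satisfies
\begin{equation}\label{eq:matrix}
\|P\|_{K_2}\le C^n\|P\|_{K_1}^\kappa\|P\|_{K_0}^{1-\kappa}.
\end{equation}
For $P=P_w$ this gives $|\tilde\ell_w|\le C^n\varepsilon^\kappa n^{|w|_0+\alpha|w|_1}$, and the claim follows from \eqref{eq:aniso}.

\textbf{Step 2: products of minors.} For $1\le j\le d$, let $\delta_j$ be the minor formed by the rows $1,\dots,j$ and the first $j$ columns. For $0\le j\le d$, let $\delta_j'$ be the minor formed by the rows $0,\dots,j$ and the first $j+1$ columns. On $K_2$,
\[
|\delta_j|\le n^{-j\alpha},\qquad|\delta_j'|\le n^{-1-j\alpha}.
\]
Fix $U\in K_0$ all of whose minors are positive, for example a multiple of the Hilbert matrix. With $v=e_1$, multilinearity in the rows gives
\[
\delta_j(A_vU)\ge c\,n^{-1/2-(j-1)H},\qquad\delta_j'(A_vU)\ge c\,n^{-1-jH}.
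\]
Moreover,
\[
j\alpha\ge\kappa\big(\tfrac12+(j-1)H\big),\qquad1+j\alpha\ge\kappa(1+jH)\qquad(0\le j\le d),
\]
since both inequalities are affine in $j$ and hold for $j=0$ and $j=d$. Evaluating at $U\in K_0$ and $A_vU\in K_1$, we see that \eqref{eq:matrix} holds for every monomial in these minors whose degree in the entries is at most $n$.

\textbf{Step 3: general polynomials.} The group $\mathrm U(d)\times\mathrm U(d+1)$ acts on matrices by $A\mapsto\diag(1,g)\,A\,(g')^{\top}$, and it preserves each $K_i$. By the Cauchy decomposition and the branching rule from $\mathrm{GL}_{d+1}$ to $\mathrm{GL}_d$ \cite[Sections 5.6 and 8.1]{GW09}, the polynomials split into pairwise non-isomorphic irreducible spaces $V$. There is one for each pair of partitions with $\lambda_1\ge\mu_1\ge\lambda_2\ge\dots\ge\mu_d\ge\lambda_{d+1}\ge\mu_{d+1}=0$. The monomial
\[
\Psi_V=\prod_{j=1}^d\delta_j^{\,\mu_j-\lambda_{j+1}}\prod_{j=0}^d(\delta_j')^{\lambda_{j+1}-\mu_{j+1}}
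\]
has degrees $\mu$ in the rows $1,\dots,d$ and degrees $\lambda$ in the columns. It is unchanged when a multiple of one of these rows, or of a column, is added to a later one. So it is a highest weight vector and belongs to $V$.

Write $P=\sum_VP_V$. The component $P_V$ is obtained by averaging translates of $P$ against $\dim V$ times the character. Hence $\|P_V\|_{K_i}\le(\dim V)^2\|P\|_{K_i}$. Fix an invariant Hilbert norm on $V$. For unit vectors $\Psi,\Psi'\in V$, Schur's orthogonality relations give $\Psi'=\dim V\int\langle\Psi',\mathsf g\Psi\rangle\,\mathsf g\Psi\,\dd\mathsf g$, where the integral is over the group. So $\|\Psi'\|_{K_i}\le\dim V\,\|\Psi\|_{K_i}$.

It follows that, up to a factor $\dim V$, the three norms $\|P_V\|_{K_i}$ are a common multiple of the three norms $\|\Psi_V\|_{K_i}$. By Step 2,
\[
\|P_V\|_{K_2}\le C^n(\dim V)^4\,\|P\|_{K_1}^\kappa\|P\|_{K_0}^{1-\kappa}.
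\]
The dimensions of the spaces $V$ of degree at most $n$ sum to at most $C^n$. This proves \eqref{eq:matrix}.
\end{proof}

\subsection{Computing the finite-sample error}\label{sec:stat}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
\textbf{Step 1: the conditional error.} Write $f^*=\langle\vartheta^*,\Phi\rangle$ with $\|\vartheta^*\|=\|f^*\|_{\mc H}$. Put $\Theta^2=\Sigma^2+\|f^*\|_{\mc H}^2$, $\xi_i=Y_i-f^*(X_i)$ and $\mc M=I+\sum_i\Phi(X_i)\otimes\Phi(X_i)$. Solving \eqref{eq:skrr} gives
\[
f_N-f^*=\langle\Delta,\Phi\rangle,\qquad\Delta=\mc M^{-1}\Big(\sum_i\xi_i\Phi(X_i)-\vartheta^*\Big).
\]
Let $g\in\ell^2$. Given the paths, $\langle\Delta,g\rangle$ has variance at most $\Sigma^2\langle g,(\mc M^{-1}-\mc M^{-2})g\rangle$ and squared mean at most $\|\vartheta^*\|^2\langle g,\mc M^{-2}g\rangle$. Hence
\begin{equation}\label{eq:cond}
\E[\langle\Delta,g\rangle^2\mid X_1,\dots,X_N]\le\Theta^2\langle g,\mc M^{-1}g\rangle=\Theta^2\sup_{\langle\vartheta,\mc M\vartheta\rangle\le1}\langle\vartheta,g\rangle^2\le\Theta^2\|g\|^2 .
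\end{equation}
In particular $\E\Delta_w^2\le\Theta^2$ for every word $w$. Split $\Phi=\Phi_{\le n}+\Phi_{>n}$ according to word length. By \eqref{eq:lyons} and Minkowski's inequality,
\begin{equation}\label{eq:tail}
\Big\|\sup_{\mc K_\alpha(R)}|\langle\Delta,\Phi_{>n}\rangle|\Big\|_{L^2}\le\Theta\sum_{k>n}C^k(k!)^{-1/3}.
\end{equation}
With $n=-1$ this settles bounded $N$, so let $N$ be large. Take $n=\lceil A\log N/\log\log N\rceil$. We choose the constant $A$ so large that \eqref{eq:tail} is at most $\Theta/N$ and, by Lemma~\ref{lem:reference}(ii), $\PP(\|\Phi_{>n}(\bZ)\|>1/N)\le1/N$. Note that $C^n=N^{o(1)}$ for every fixed $C$.

\textbf{Step 2: the Remez inequality on the sample.} For $p\in\mc P_n$ let
\[
\mc S_p=\{\bx:\ |p(\bx)|\ge C^{-n}\|p\|_{\mc C_n},\ \|\Phi_{>n}(\bx)\|\le1/N\},
\]
with $C$ as in Proposition~\ref{prop:smallball}. That proposition and \eqref{eq:dom} give a constant $C_1$ such that $\nu(\mc S_p)\ge2\eta$ for all $p$, where $\eta=C_1^{-n}$.

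Each $\mc S_p$ is a fixed set intersected with a union of two half-spaces in the variable $\Phi_{\le n}$, which has dimension $m\le(d+1)^{n+1}$. These sets pick out at most $(N+1)^{2(m+1)}$ subsets of any $N$ points. By the Vapnik--Chervonenkis inequality \cite[Theorem 12.5]{DGL96}, every $\mc S_p$ contains at least $\eta N$ training paths, outside an event of probability at most
\[
8(N+1)^{2(m+1)}e^{-N\eta^2/32}\le e^{-\sqrt N}.
\]

Work outside this event. Let $\langle\vartheta,\mc M\vartheta\rangle\le1$ and $p=\langle\vartheta,\Phi_{\le n}\rangle$. Then $\|\vartheta\|\le1$ and
\[
\eta N\,C^{-2n}\|p\|_{\mc C_n}^2\le\sum_{i:\,X_i\in\mc S_p}p(X_i)^2\le2\sum_i\langle\vartheta,\Phi(X_i)\rangle^2+\frac2N\le4 .
\]
So $\|p\|_{\mc C_n}\le C^nN^{-1/2}$, and the coefficients of $p$ are at most $r^n$ in modulus. Proposition~\ref{prop:interp} gives $p(\bx)^2\le C^nN^{-\kappa}$ on $\mc K_\alpha(R)$. We insert this in \eqref{eq:cond}, and use the last bound of \eqref{eq:cond} on the exceptional event. The result is
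\begin{equation}\label{eq:point}
\E\langle\Delta,\Phi_{\le n}(\bx)\rangle^2\le\Theta^2C^nN^{-\kappa}\qquad\text{for all }\bx\in\mc K_\alpha(R).
\end{equation}

\textbf{Step 3: the supremum.} Among the vectors $\Phi_{\le n}(\bx)$ with $\bx\in\mc K_\alpha(R)$, choose a basis of their span whose volume is at least half the supremum of such volumes. By Cramer's rule, each of these vectors is a combination of the at most $m$ basis vectors with coefficients in $[-2,2]$. So \eqref{eq:point} gives
\[
\E\sup_{\mc K_\alpha(R)}\langle\Delta,\Phi_{\le n}\rangle^2\le4m^2\Theta^2C^nN^{-\kappa}.
\]
Together with \eqref{eq:tail}, this proves the theorem.
\end{proof}

\subsection{Proof of the lower bound}\label{sec:lowerproof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
We begin with the random test path. If $\kappa(H',H)=1$, compare the constant targets $0$ and $2N^{-(1+\eta)/2}$ as in Step 4 below. Otherwise $\kappa(H',H)=b/a$ for one of the triples
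\[
(s,a,b)=\big(d,\ (d-1)H+\min(H,\tfrac12),\ dH'\big),\qquad(s,a,b)=(d+1,\ 1+dH,\ 1+dH').
\]
The second triple is needed only if $H>\frac12$. Fix an even integer $K\ge2$, on which constants may now depend.

\textbf{Step 1: the target.} Let $m\ge1$, $M=sm$ and $0=t_0<t_1<\dots<t_M<1$. Divide the intervals $[t_{i-1},t_i]$ into $m$ consecutive groups of $s$ intervals. Let $D_j$ be the determinant of the $s$ increments in the $j$-th group, where we use increments of $x$ if $s=d$ and of $(t,x)$ if $s=d+1$. Define
\[
F(\bx)\coloneqq\int_{0<t_1<\dots<t_M<1}\prod_{j=1}^mD_j^K\,\dd t .
\]
By the shuffle identity, a monomial of degree $K$ in one increment is a combination of level-$K$ signature coordinates over that interval. For words $w_1,\dots,w_M$, the integral over $t$ of the product of the coordinates $w_i$ on $[t_{i-1},t_i]$ is $S^{w_10w_20\cdots w_M0}(\bx)$. So $F$ is a signature polynomial whose coefficient tensor is the $m$-th tensor power of a fixed tensor. In particular, $\|F\|_{\mc H}\le C^m$.

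\textbf{Step 2: size on the training paths.} We claim that
\begin{equation}\label{eq:train}
\|F\|_{L^2(\nu)}\le C^mm^{-(Ka+s)m}.
\end{equation}
The simplex has volume $1/M!$, so it suffices to show $\|\prod_jD_j^K\|_{L^2}\le C^mm^{-Kam}$ for each $t$.

We use the following bound. Let $G_1,\dots,G_l$ be centered jointly Gaussian vectors in $\R^d$ whose $d$ coordinate families are independent and identically distributed. Suppose that $\Var\sum_i\pm G_i^1\le v^2$ for all choices of signs. Then
\begin{equation}\label{eq:gauss}
\Big\|\prod_i|G_i|^K\Big\|_{L^4}\le C^l\big(v/\sqrt l\big)^{Kl}.
\end{equation}
Indeed, $\prod_i|G_i|\le(l^{-1}\sum_{i,k}|G_i^k|)^l$, and the sum is the maximum of $2^{dl}$ centered Gaussian variables of variance at most $dv^2$. Its moment of order $4Kl$ is therefore at most $2^{dl}(4Kl\,dv^2)^{2Kl}$.

Let $H\le\frac12$, and let the $G_i$ be the $M$ increments. Their covariances are nonpositive, and the variance of their sum is nonnegative. So we may take $v^2=2\sum_i(t_i-t_{i-1})^{2H}\le2M^{1-2H}$. The claim follows from Hadamard's inequality and \eqref{eq:gauss}.

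Let $H>\frac12$. Let $J_j$ be the interval covered by the $j$-th group, $l_j$ its length and $G_j$ the increment over it. The $G_j$ are positively correlated, so \eqref{eq:gauss} holds for them with $v=1$. For each of the first $s-1$ intervals of the group, define
\[
R_i=l_j^{-H}\Big(B_{t_i}-B_{t_{i-1}}-\frac{t_i-t_{i-1}}{l_j}\,G_j\Big).
\]
Replace the last column of $D_j$ by the sum of all columns, and subtract multiples of it from the others. This gives
\begin{equation}\label{eq:det}
|D_j|\le|G_j|\,l_j^{(d-1)H}\prod_i|R_i|\quad(s=d),\qquad|D_j|=l_j^{1+dH}\,|\det(R_i)_i|\quad(s=d+1),
\end{equation}
where $i$ runs over these $s-1$ intervals.

A signed sum of all the $R_i^1$ equals $\int\phi\,\dd B^1$, where on each $J_j$ the function $\phi$ has mean zero and $|\phi|\le Cl_j^{-H}$. For a Schwartz function $\psi$, subtracting its mean on each $J_j$ gives
\[
\Big|\int\phi\psi\Big|\le C\sum_j\Big(\iint_{J_j^2}\frac{|\psi(t)-\psi(t')|^2}{|t-t'|^{2H}}\Big)^{1/2}\le C\sqrt m\,\Big(\int|\xi|^{2H-1}|\mc F\psi(\xi)|^2\,\dd\xi\Big)^{1/2}.
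\]
By duality and \eqref{eq:var}, the bound \eqref{eq:gauss} holds for the $R_i$ with $v^2=Cm$. Since $\prod_jl_j\le m^{-m}$, the claim follows from \eqref{eq:det} and the inequalities of Hadamard and Cauchy--Schwarz.

\textbf{Step 3: size on the test path.} The integrand of $F$ is nonnegative, so we may restrict it to the box $\frac{2i-1}{2M}\le t_i\le\frac{2i}{2M}$, of volume $(2M)^{-M}$. On this box all gaps lie between $\frac1{2M}$ and $\frac3{2M}$.

By stationarity of increments and self-similarity, $m^b|D_j(X')|$ has the law of a deterministic factor times the absolute determinant of a standard Gaussian $d\times d$ matrix. For $s=d+1$ we use here the second identity in \eqref{eq:det} with $H'$ in place of $H$. The factor is a positive continuous function of the normalized gaps, so it is bounded below. Hence the negative part of $\log(m^b|D_j(X')|)$ has mean at most $C$. Apply Jensen's inequality on the box and then Markov's inequality. With probability tending to one as $m\to\infty$,
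\begin{equation}\label{eq:test}
F(X')\ge e^{-m\sqrt{\log m}}\,m^{-(Kb+s)m}.
\end{equation}

\textbf{Step 4: two hypotheses.} Let $f_0=0$ and $f_1=C^{-m}F$, so that $\|f_1\|_{\mc H}\le1$. For $\eta'>0$ choose
\[
m=\Big\lceil\frac{(1+\eta')\log N}{2(Ka+s)\log\log N}\Big\rceil .
\]
By \eqref{eq:train}, the Kullback--Leibler divergence $\frac N2\|f_1\|_{L^2(\nu)}^2$ between the two laws of the data tends to zero. By Pinsker's inequality, so does their total variation distance. Any value $\hat f(X')$ is at distance at least $f_1(X')/2$ from $f_0(X')$ or from $f_1(X')$. So under one of the two hypotheses the error is at least $f_1(X')/2$ with probability at least $\frac12-o(1)$. By \eqref{eq:test}, with probability tending to one,
\[
f_1(X')^2/4\ge N^{-(1+\eta')\frac{Kb+s}{Ka+s}-o(1)}.
\]
Taking $K$ large and $\eta'$ small proves the second statement.

For the first statement, constant targets again settle the case $\kappa(\alpha,H)=1$. Otherwise $\alpha<H$, and we choose $H'>\alpha$ close to $\alpha$. There is $R_0$ with $\PP(\nn{X'}_\alpha\le R_0)\ge\frac12$. So for large $m$ some element of $\mc K_\alpha(R_0)$ satisfies \eqref{eq:test}. As $F$ is homogeneous of degree $dKm$ in $x$, dilating this path into $\mc K_\alpha(R)$ costs at most a factor $C^m$. The argument of Step 4 applies at the dilated path, and $\kappa$ is continuous in its first argument.

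Finally, we justify Remark~\ref{rem:tails}. If $\|X\|_{H_0}\le L$ almost surely and $s=d$, then
\[
\prod_j|D_j|\le\prod_iL(t_i-t_{i-1})^{H_0}\le C^mm^{-dH_0m}.
\]
So \eqref{eq:train} holds with $a=dH_0$, and the rest of the proof is unchanged.
\end{proof}

\end{document}
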